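# Sharp Sparsity of Oblivious Subspace Embeddings at Fixed Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen Cohen's tradeoff between the row count and the column sparsity of oblivious subspace embeddings. For every $B\ge2$, we show that a sparse random sign matrix with $m=O(B(d+\log(1/\delta))/\epsilon^2)$ rows and $s=\lceil\lceil\log_B(d/\delta)\rceil/\epsilon\rceil$ nonzeros per column embeds any $d$-dimensional subspace with distortion $\epsilon$ and failure probability $\delta$. This removes the logarithmic factor from Cohen's row count and the constant factor from his sparsity. The latter constant is an exponent when the tradeoff is solved for $m$.

For fixed $\epsilon\le1/2$ and sufficiently large ambient dimension, we also prove two optimality results. Among embeddings with unit-norm columns and at most $s\le d$ nonzeros per column, the optimal row count is $\Theta(d(d/\delta)^{1/\lceil\epsilon s\rceil})$, provided $\epsilon s$ is bounded away from the integers and $2^{-d}\le\delta\le1/4$. Among all embeddings with $Bd$ rows, the optimal sparsity is $(1+o(1))\frac{1-\epsilon}{2\epsilon}\log_B(d/\delta)$, provided $B\to\infty$, $B=d^{o(1)}$ and $d^{-O(1)}\le\delta\le1/4$.

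## 1 Introduction

Many algorithms in numerical linear algebra begin by compressing their input with a random matrix. A random $m\times n$ matrix $\Pi$ is a $(d,\epsilon,\delta)$-*oblivious subspace embedding* (OSE) if every $d$-dimensional subspace $S\subseteq\mathbb R^n$ satisfies

$$\Pr\big[(1-\epsilon)\|x\|^2\le\|\Pi x\|^2\le(1+\epsilon)\|x\|^2\text{ for all }x\in S\big]\ge1-\delta .$$

The use of these embeddings goes back to [Sar06]. The row count $m$ determines the size of the compressed problem, and the number $s$ of nonzeros per column determines the cost of compressing.

With $s=1$, it suffices to take $m=O(d^2/(\epsilon^2\delta))$ [CW13, MM13, NN13], and this is necessary [LL22]. Nelson and Nguyen [NN13] showed that a somewhat larger $s$ permits far fewer rows. They later proved that every OSE needs $m=\Omega((d+\log(1/\delta))/\epsilon^2)$ when $n$ is large, and gave lower bounds on the tradeoff between $m$ and $s$ [NN14]. Cohen [Coh16, Theorem 4.2] proved that for every $B>2$ one may take

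$$m=O\!\left(\frac{Bd\log(d/\delta)}{\epsilon^2}\right),\qquad s=O\!\left(\frac{\log_B(d/\delta)}{\epsilon}\right).$$

Subsequent work has concentrated on the end of this tradeoff with the fewest rows [BDN15, CDDR24, CDD25, Tro26]. It culminated in Heidary's proof [Hei26] of the Nelson–Nguyen conjecture, that $m=O((d+\log(1/\delta))/\epsilon^2)$ and $s=O(\log(d/\delta)/\epsilon)$ suffice. However, the moment bound in that proof requires $s=\Omega(\log(d/\delta)/\epsilon)$ however large $m$ is.

There is also a less visible gap. If we fix $s$ and solve Cohen's bound for $m$, we get a factor $(d/\delta)^{C/(\epsilon s)}$ with an unspecified constant $C$. Thus, even when $s$ and $\epsilon$ are constants, knowing the sparsity up to a constant factor determines the row count only up to a power of $d$.

This paper addresses both gaps for the matrices studied in [Coh16]. We show (Theorem 4.2) that for all $B\ge2$ and $\epsilon,\delta\in(0,1)$ one may take

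$$m=O\!\left(\frac{B(d+\log(1/\delta))}{\epsilon^2}\right),\qquad s=\left\lceil\frac{\lceil\log_B(d/\delta)\rceil}{\epsilon}\right\rceil .$$

For fixed $\epsilon\le1/2$ and large $n$, the underlying tail bound identifies the optimal row count among all $s$-sparse OSEs with unit-norm columns. It is

$$m=\Theta\big(d\,(d/\delta)^{1/\lceil\epsilon s\rceil}\big)$$

whenever $s\le d$, $2^{-d}\le\delta\le1/4$, and $\epsilon s$ is bounded away from the integers (Theorem 4.4). For example, with eight nonzeros per column, distortion $0.3$ and constant $\delta$, the answer is $\Theta(d^{4/3})$.

Unit-norm columns turn out not to be the best choice. Suppose that $m=Bd$, with $B\to\infty$, $B=d^{o(1)}$ and $d^{-O(1)}\le\delta\le1/4$. Multiplying the same matrices by a suitable scalar then reduces the sparsity needed to

$$s=(1+o(1))\,\frac{1-\epsilon}{2\epsilon}\,\log_B(d/\delta),$$

and for large $n$ no OSE does better (Theorem 4.5).

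Our optimality statements concern fixed $\epsilon$. We make no claim of optimality as $\epsilon\to0$.

## 2 Background

Following [Coh16], a *sparse embedding matrix* of sparsity $s\le m$ is $\Pi=\zeta/\sqrt s$, where $\zeta\in\{0,\pm1\}^{m\times n}$ has independent columns. Each column has independent random signs in a uniformly random set of $s$ rows, and zeros elsewhere.

Let $U$ be an $n\times d$ matrix whose columns are an orthonormal basis of the subspace, and let $u_1,\dots,u_n\in\mathbb R^d$ be its rows. Then

$$\sum_iu_iu_i^T=I,\qquad\sum_i\|u_i\|^2=d,\qquad\Big\|\sum_ic_iu_i\Big\|^2\le\sum_ic_i^2 .$$

The embedding succeeds exactly when $\Delta=(\Pi U)^T(\Pi U)-I$ has spectral norm at most $\epsilon$.

A *pattern* is a matrix $\omega\in\{0,\pm1\}^{m\times n}$. Its *size* is its number of nonzeros, and $n_r=n_r(\omega)$ is the number in row $r$. Let $A(\omega)$ be $\omega^T\omega$ with the diagonal set to zero, and put

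$$X(\omega)=U^TA(\omega)U=\sum_r\sum_{i\ne j}\omega_{ri}\omega_{rj}\,u_iu_j^T .$$

Since the columns of $\Pi$ have unit norm, $\Delta=X(\zeta)/s$.

For the lower bound we use the following case of Finner's generalization of Hölder's inequality.

**Lemma 2.1** ([Fin92]). *Let $Y_1,\dots,Y_n$ be independent random variables. Suppose each event $\mathcal A_l$ is determined by the $Y_i$ with $i\in S_l$, and each $i$ lies in at most $s$ of the sets $S_l$. Then $\Pr[\bigcap_l\mathcal A_l]\le\prod_l\Pr[\mathcal A_l]^{1/s}$.*

Logarithms without a base are natural.

## 3 Our Approach

We first explain informally where the exponent comes from. Consider a coordinate subspace, and think of $s$ as constant. If $k+1$ of its $d$ columns share one row and are otherwise disjoint, they produce distortion $k/s$. The expected number of such configurations is of order $d(d/m)^k$. To keep the distortion below $k/s$, we therefore expect to need $m\approx d(d/\delta)^{1/k}$.

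Conversely, say that a pattern has $\sum_r(n_r-1)_+$ *collisions*. A row with $n_r\ge2$ contributes to $A(\omega)$ a matrix whose nonzero eigenvalues are $n_r-1$ and $-1$, and other rows contribute nothing. Hence

$$\|X(\omega)\|\le\|A(\omega)\|\le\sum_r(n_r-1)_+ .\tag{1}$$

So distortion above $(k-1)/s$ requires $k$ collisions. We cannot usefully apply this to $\zeta$ itself, because a general subspace involves all $n$ columns and these collide a huge number of times.

We apply (1) in a different basis. We use the framework of [Hei26], which passes to independent entries by a coupling and then treats multiplication by the error matrix as a deterministic operator on a space of random vectors. The operator model and its central estimate, (9) below, are due to Heidary. Our coupling and our other norm estimates are variants of his.

The new step is to choose a basis, indexed by patterns, in which the largest part of this operator is block diagonal with blocks proportional to $X(\omega)$. The remainder is small and adds collisions only gradually. We then show that eigenvectors with eigenvalue above $k-1$ have very little weight on the empty pattern. Their squared weight drops by a factor of order $d/m$ for each of the $k$ collisions that must be removed. No moments are taken, so the constant $1$ in (1) survives.

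This argument is in the spirit of the Combes–Thomas decay estimate [CT73], with a Davis–Kahan type inequality [DK70] at each step. A similar staircase of tail exponents was obtained for random regular graphs, by a different method, in [CGTvH24].

The lower bound uses random coordinate subspaces, as in [NN14]. To avoid losing a constant in the exponent, we count large entries at a separate threshold for each possible number of collisions.

Finally, a crowded row pushes the top eigenvalue up by much more than it pushes the bottom eigenvalue down. This asymmetry also underlies the recent result that one-sided embeddings with $O(d)$ rows need only $O(\sqrt{\log d})$ nonzeros per column [BBG+26]. For us it means that, after rescaling, almost all of the interval $[1-\epsilon,1+\epsilon]$ can be spent on the top eigenvalue.

## 4 Proof of main results

Two auxiliary estimates, Lemmas 4.2 and 4.4, are proved in Appendix A.

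We begin by passing to independent entries. Let $8s\le\sigma\le m/2$ and $p=\sigma/m$. Let $\xi$ be a random pattern whose entries are independent, equal to $1$ and to $-1$ with probability $p/2$ each.

**Lemma 4.1.** *There is $\kappa\in[1-e^{-\sigma/4},1]$ such that $\mathrm E f(\kappa^2X(\zeta))\le\mathrm Ef(X(\xi))$ for every convex function $f$.*

*Proof.* Let $\kappa$ be the probability that a given column of $\xi$ has at least $s$ nonzeros. A Chernoff bound gives $\kappa\ge1-e^{-\sigma/4}$. When this event occurs, obtain the corresponding column of $\zeta$ by keeping a uniformly random $s$ of the nonzeros. Otherwise, sample the column of $\zeta$ afresh.

In either case the column of $\zeta$ has the correct distribution, so it is independent of which case occurred. The entries of $\xi$ that were not kept have symmetric signs given $\zeta$. Thus $\mathrm E[\xi\mid\zeta]=\kappa\zeta$. The columns of $\xi$ remain independent given $\zeta$, and each term of $X$ involves two different columns. Therefore $\mathrm E[X(\xi)\mid\zeta]=\kappa^2X(\zeta)$, and Jensen's inequality applies. □

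Next we set up the operator. For a single position $x=(r,i)$, the functions

$$e_0=1,\qquad f_1=\frac{\xi_x}{\sqrt p},\qquad f_2=\frac{\xi_x^2-p}{\sqrt{p(1-p)}}$$

form an orthonormal basis for the functions of $\xi_x$. Multiplication by $\xi_x$ sends them to $\sqrt pf_1$, to $\sqrt p\,e_0+\sqrt{1-p}f_2$, and to $\sqrt{1-p}f_1$, respectively.

Set $e_{\pm1}=(f_1\pm f_2)/\sqrt2$, and define operators by $a_xh=\langle f_1,h\rangle e_0$ and $z_xe_b=b\,e_b$ for $b\in\{0,\pm1\}$. Then multiplication by $\xi_x$ equals

$$\sqrt p\,(a_x+a_x^*)+\sqrt{1-p}\,z_x .$$

Taking products over positions gives an orthonormal basis $(e_\omega)$, indexed by patterns, of the space $\mathcal L$ of real functions of $\xi$. In this basis $a_x^*$ adds a nonzero at $x$, $a_x$ deletes one, and $z_xe_\omega=\omega_xe_\omega$. Operators at different positions commute, and $a_x^*a_x^*=a_x^*z_x=0$. We say that a vector in $\mathcal L$ or $\mathcal L\otimes\mathbb R^d$ has *size at most $N$* if it involves only patterns of size at most $N$.

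Let $M$ be multiplication by $X(\xi)$ on $\mathcal L\otimes\mathbb R^d$. It is self-adjoint, and

$$M=(1-p)D+V,\qquad V=\sqrt{p(1-p)}\,(G+G^*)+p\,(P+P^*+T),$$

where, with all sums over $r$ and $i\ne j$,

$$\begin{aligned}D&=\sum z_{ri}z_{rj}\otimes u_iu_j^T,& G&=\sum a_{ri}^*z_{rj}\otimes(u_iu_j^T+u_ju_i^T),\\ P&=\sum a_{ri}^*a_{rj}^*\otimes u_iu_j^T,& T&=\sum a_{ri}^*a_{rj}\otimes(u_iu_j^T+u_ju_i^T).\end{aligned}$$

The reason for this choice of basis is that $D(e_\omega\otimes v)=e_\omega\otimes X(\omega)v$.

We split $P=P_0+P_1$. In $P_0$, the terms for row $r$ act only on patterns with $n_r=0$. In $P_1$, they act only on patterns with $n_r\ge1$.

**Lemma 4.2.** *Suppose $1\le N\le\sigma$ and $d+N+1\le m$, and let $\beta=\sigma\sqrt{(d+N+1)/m}$. On vectors of size at most $N$,*

$$\|V-pP_1\|\le10\beta,\qquad\|pP_1\|\le2\beta^2/\sigma\le2\beta .$$

We can now prove the decay estimate.

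**Lemma 4.3.** *Let $k\ge1$ be an integer, and assume the hypotheses of Lemma 4.2 with $N=2k$. For $k-1<t\le\sigma$,*

$$\mathrm E\big(\|X(\xi)\|-t\big)_+^2\le d\,t^2\prod_{j=0}^{k-1}\Big(\frac{12\beta}{t-j}\Big)^2 .$$

*Proof.* Define the *level* of a pattern to be the larger of its number of collisions and its number of nonempty rows. Its size is the sum of these two numbers, so it is at most twice the level. Let $Q_j$ be the orthogonal projection onto the span of the $e_\omega\otimes v$ with $\omega$ of level at most $j$. It commutes with $D$, and $\|DQ_j\|\le j$ by (1).

The operator $G$ adds one nonzero to a nonempty row, and $P_0$ adds two nonzeros to an empty row. Each raises the level by at most one. The operator $T$ preserves every $n_r$, while $G^*$ and $P^*$ only delete nonzeros. Thus $V-pP_1$ raises the level by at most one. The operator $P_1$ raises it by at most two.

Let $\Gamma$ be the spectral projection of $M$ for eigenvalues of absolute value at least $t$, and let $\alpha_j=\|\Gamma Q_j\|\le1$. We have

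$$\Gamma MQ_j=(1-p)\,\Gamma Q_jDQ_j+\Gamma Q_{j+1}(V-pP_1)Q_j+p\,\Gamma Q_{j+2}P_1Q_j .$$

The left side equals $M\Gamma Q_j$, so its norm is at least $t\alpha_j$. For $0\le j<k$, Lemma 4.2 therefore gives

$$(t-j)\,\alpha_j\le\|\Gamma VQ_j\|\le10\beta\,\alpha_{j+1}+\frac{2\beta^2}{\sigma}\,\alpha_{j+2}.\tag{2}$$

Put $h_j=\prod_{l=j}^{k-1}12\beta/(t-l)$, with $h_k=1$. We show by downward induction that the right side of (2) is at most $12\beta h_{j+1}$, which implies $\alpha_j\le h_j$. For $j=k-1$ this follows from $\alpha_k,\alpha_{k+1}\le1$. For $j\le k-2$ it follows from $\alpha_{j+1}\le h_{j+1}$ and

$$\alpha_{j+2}\le h_{j+2}=\frac{t-j-1}{12\beta}\,h_{j+1}\le\frac{\sigma}{12\beta}\,h_{j+1}.$$

Since $DQ_0=0$, the case $j=0$ gives $\|\Gamma MQ_0\|\le12\beta h_1=th_0$.

The range of $Q_0$ is the $d$-dimensional space of constant vectors, and $\Gamma$ is multiplication by the corresponding spectral projection of $X(\xi)$. Summing over the eigenvalues $\lambda$ of $X(\xi)$,

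$$\mathrm E\sum_{|\lambda|\ge t}\lambda^2=\operatorname{tr}(Q_0M\Gamma MQ_0)\le d\,\|\Gamma MQ_0\|^2\le d\,t^2h_0^2 .\tag{3}$$

The sum inside the expectation is at least $(\|X(\xi)\|-t)_+^2$. □

Combining this with the coupling gives our tail bound.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for a sparse embedding matrix of sparsity $s$, every $U$, every integer $1\le k\le3s$ and every $\eta\in(0,1]$,*

$$\Pr\Big[\|\Delta\|\ge\frac{k-1+\eta}{s}\Big]\le\frac d{\eta^5}\left(\frac{Cs^2(d+k)}{k^2m}\right)^k .$$

*Proof.* Choose $\sigma=8s+4\log(8k/\eta)$. Since $k\le3s$,

$$2k\le\sigma\le24s+4\log(1/\eta)\le24s\Big(1+\frac{\log(1/\eta)}{2k}\Big)\le24s\,\eta^{-1/(2k)}.$$

We may assume that the claimed bound is less than $1$. Then $m\ge C\eta^{-5/k}\max\{(d+k)/9,\ s/3\}$. For large $C$ this gives $\sigma\le m/2$ and $d+2k+1\le m$, so the preceding lemmas apply.

Let $t=k-1+\eta/2$. We have $1-\kappa^2\le2e^{-\sigma/4}\le\eta/(4k)$. Hence the event $\|X(\zeta)\|\ge k-1+\eta$ implies $\kappa^2\|X(\zeta)\|-t\ge\eta/4$. Also,

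$$\prod_{j=0}^{k-1}(t-j)\ge\frac\eta2\,(k-1)!\ge\frac{\eta}{2k}\Big(\frac ke\Big)^k .$$

Apply Markov's inequality, Lemma 4.1 with $f(Y)=(\|Y\|-t)_+^2$, and Lemma 4.3. The probability in question is at most

$$\frac{64k^4d}{\eta^4}\Big(\frac{12e\beta}{k}\Big)^{2k}.$$

To finish, substitute $\beta^2\le3\sigma^2(d+k)/m$ and $\sigma^{2k}\le(24s)^{2k}/\eta$, and absorb $64k^4$ into $C^k$. □

Our improvement of Cohen's theorem follows.

**Theorem 4.2.** *There is an absolute constant $C'$ such that, for all $B\ge2$ and $\epsilon,\delta\in(0,1)$, a sparse embedding matrix with*

$$m\ge\frac{C'B\,(d+\log(1/\delta))}{\epsilon^2},\qquad s=\left\lceil\frac{\lceil\log_B(d/\delta)\rceil}{\epsilon}\right\rceil$$

*is a $(d,\epsilon,\delta)$-OSE.*

*Proof.* Apply Theorem 4.1 with $k=\lceil\log_B(d/\delta)\rceil$ and $\eta=1$. We have $k/s\le\epsilon$, $s/k\le2/\epsilon$ and $d+k=O(d+\log(1/\delta))$. For large $C'$, the failure probability is at most $dB^{-k}\le\delta$. □

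We turn to lower bounds, in which $\Pi$ may have any distribution. Write $\Pi_S$ for the submatrix formed by a set $S$ of columns.

**Theorem 4.3.** *Let $\tau\in(0,2]$, $g\in(0,1]$ and $2^{-d}\le\delta\le1/4$, and let $n$ be sufficiently large in terms of $d,s,\tau,g,\delta$. Let $\Pi$ be a random $m\times n$ matrix with at most $s$ nonzeros per column. Suppose that for each set $S$ of at most $d$ columns, with probability at least $1-\delta$,*

$$\text{every column of }\Pi_S\text{ has norm at least }1,\quad\text{and}\quad\|\Pi_S\|^2\le1+\tau .\tag{4}$$

*Then for every integer $k\ge\tau s+g$,*

$$m\ge c(\tau,g)\,d\,(d/\delta)^{1/k},$$

*where $c(\tau,g)>0$ depends only on $\tau$ and $g$.*

*Proof.* We may take $k=\lceil\tau s+g\rceil$, so that $k\le4s$. We may also assume $d\ge9$, since otherwise $d(d/\delta)^{1/k}$ is bounded by an absolute constant. Set

$$L=\log\frac{g^2d}{s^3\delta}.$$

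As $s\le k/\tau$, the quantity $(s^3/g^2)^{1/k}$ is bounded in terms of $\tau$ and $g$. It therefore suffices to prove $m\ge c\,g\,d\,e^{L/k}$ with $c$ absolute. For $|S|=d$, condition (4) gives $d\le\|\Pi_S\|_F^2\le3m$. So we may assume $L\ge C_0k$, for an absolute constant $C_0$ as large as we need.

*Fixing the matrix.* Put each column in $S$ independently with probability $q=d/(6n)$. A Chernoff bound gives $\Pr[|S|>d]\le2^{-d}\le\delta$. We can thus fix a value of $\Pi$ for which (4) fails with probability at most $2\delta\le1/2$ over $S$.

Discard the columns whose squared norm lies outside $[1,1+\tau]$. Sampling any of them violates (4), so there are at most $(\log2)/q\le n/2$ of them. Let $n'\ge n/2$ be the number of remaining columns.

*Counting large entries.* For $j\ge1$ let $\theta_j=(\tau+g/(2s))/j$. Let $\nu_j$ be the average, over the remaining columns, of the number of entries whose square is at least $\theta_j$. We claim that for an absolute constant $C_1$,

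$$\nu_j\le\frac g{100s}+25C_1\frac md\,j\,e^{-L/j}\qquad(1\le j\le2k).\tag{5}$$

Let $\lambda=C_1je^{-L/j}$ and $h=\lceil\lambda/q\rceil$. We take $C_0$ large in terms of $C_1$, so that $\lambda\le j$. In what follows $o(1)$ refers to $n\to\infty$, which makes $h\to\infty$ and $hq\to\lambda$.

In each row, divide the remaining columns whose entry has square at least $\theta_j$ into groups of exactly $h$, leaving fewer than $h$ over. Each column belongs to at most $s$ groups. Suppose (5) fails. Then $\nu_j>25\lambda m/d$, so $\nu_jn'\ge2mh$ for large $n$. The number of groups is then at least

$$\frac{\nu_jn'}{2h}\ge\frac{\nu_jd}{25\lambda}.$$

Consider one group. Change the signs of its columns $v_1,\dots,v_h$ so that their entries in the common row are positive. Then $\|\sum_iv_i\|^2\ge h^2\theta_j$, while $\|v_i\|^2\le3$. So the average inner product between distinct columns of the group is at least $\theta_j-o(1)$.

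Exactly $j+1$ of these columns are sampled with probability $(1+o(1))e^{-\lambda}\lambda^{j+1}/(j+1)!$. Conditional on this, they form a uniformly random subset of that size. Let $W$ be the squared norm of their sum, divided by $j+1$. Then

$$W\le\|\Pi_S\|^2,\qquad W\le3(j+1),\qquad \mathrm EW\ge1+j\theta_j-o(1)=1+\tau+\frac g{2s}-o(1).$$

Hence $W>1+\tau$ with conditional probability at least $g/(6s(j+1))-o(1)$.

Since $\lambda\le j$, it follows that the sampled columns of this group already violate (4) with probability at least $(g\lambda/s)(c_1\lambda/j)^j$. Here $c_1>0$ is absolute and does not depend on $C_1$. Apply Lemma 2.1 to the complementary events, and use $-\log(1-2\delta)\le3\delta$. This yields

$$\frac1s\cdot\frac{\nu_jd}{25\lambda}\cdot\frac{g\lambda}s\,(c_1C_1)^je^{-L}\le3\delta .$$

As $\nu_j>g/(100s)$, we get $(c_1C_1)^j\le7500$. This is false for large $C_1$, which proves (5).

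*Summing over thresholds.* Let $J=k+\lfloor k^2/L\rfloor$, so that $J\le2k\le8s$, and put $\theta_0=3$. Every $y\in[0,3]$ satisfies

$$y\le\theta_J+\sum_{j=1}^J(\theta_{j-1}-\theta_j)\,\mathbf 1[y\ge\theta_j].$$

Apply this to the squares of the nonzero entries of a remaining column, sum, and average over the columns. We obtain

$$1\le\frac{k-g/2}J+\sum_{j=1}^J(\theta_{j-1}-\theta_j)\,\nu_j .$$

The differences $\theta_{j-1}-\theta_j$ are at most $5/j^2$ and sum to at most $3$. Moreover $3g/(100s)\le g/(4J)$. So (5) gives

$$J-k+\frac g4\le125C_1\,\frac md\sum_{j=1}^J\frac Jj\,e^{-L/j}.\tag{6}$$

Write $u=J/j-1\ge(J-j)/J$. Since $L\ge2J$,

$$\frac Jje^{-L/j}=e^{-L/J}(1+u)e^{-uL/J}\le e^{-L/J}e^{-(J-j)L/(2J^2)}.$$

The sum in (6) is therefore at most $e^{-L/J}(1+2J^2/L)\le8e^{-L/J}(1+k^2/L)$. The left side of (6) is at least $(g/8)(1+k^2/L)$. Finally, $L/k-L/J\le L(J-k)/k^2\le1$. Together these give $m\ge c\,g\,d\,e^{L/k}$. □

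This theorem applies to OSEs in two ways. If $\Pi$ is a $(d,\epsilon,\delta)$-OSE with unit-norm columns, it satisfies (4) with $\tau=\epsilon$. If $\Pi$ is an arbitrary $(d,\epsilon,\delta)$-OSE with $\epsilon\le1/2$, then $\Pi/\sqrt{1-\epsilon}$ satisfies (4) with $\tau=2\epsilon/(1-\epsilon)\le2$. The first of these determines the row count.

**Theorem 4.4.** *Fix $\epsilon,g\in(0,1/2]$. Suppose that $s\le d$, that $\epsilon s$ is at distance at least $g$ from the integers, that $2^{-d}\le\delta\le1/4$, and that $n$ is sufficiently large. The least row count of a $(d,\epsilon,\delta)$-OSE with unit-norm columns and at most $s$ nonzeros per column is*

$$\Theta\big(d\,(d/\delta)^{1/\lceil\epsilon s\rceil}\big),$$

*and sparse embedding matrices attain this order. The implied constants depend only on $\epsilon$ and $g$.*

*Proof.* Let $k=\lceil\epsilon s\rceil\le d$. For the upper bound, use Theorem 4.1 with $\eta=\epsilon s-k+1\ge g$, noting that $s/k\le1/\epsilon$. For the lower bound, use Theorem 4.3 with $\tau=\epsilon$. □

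To match the lower bound for arbitrary OSEs, we need to know that the distortion is almost entirely upward.

**Lemma 4.4.** *Fix $\rho\in(0,1)$ and $b>0$. Let $d\to\infty$ and $m=Bd$, with $B\to\infty$, $B=d^{o(1)}$ and $s=\Theta(\log_Bd)$. For all sufficiently large $d$, and every $n$ and $U$, a sparse embedding matrix satisfies $\Pr[\lambda_{\min}(\Delta)\le-\rho]\le d^{-b}$.*

**Theorem 4.5.** *Fix $\epsilon\in(0,1/2]$. Let $d\to\infty$ and $m=Bd$, with $B\to\infty$, $B=d^{o(1)}$ and $d^{-O(1)}\le\delta\le1/4$. Let $n$ be sufficiently large in terms of the other parameters. The least column sparsity of a $(d,\epsilon,\delta)$-OSE with $m$ rows is*

$$(1+o(1))\,\frac{1-\epsilon}{2\epsilon}\,\log_B(d/\delta),$$

*and scalar multiples of sparse embedding matrices attain this asymptotic value. If the columns must have unit norm, the least sparsity is $(1+o(1))\log_B(d/\delta)/\epsilon$.*

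*Proof.* Let $K=\log_B(d/\delta)$, so that $K\to\infty$.

For the lower bounds, apply Theorem 4.3 with $g=1$, $k=\lceil\tau s\rceil+1$, and the appropriate one of the two values of $\tau$ above. It gives

$$k\ge\frac{\log(d/\delta)}{\log(B/c(\tau,1))}=(1-o(1))K .$$

Hence $s\ge(1-o(1))K/\tau$.

For the upper bounds, fix $\tau\in(0,2]$ and a small $\rho>0$. Take $k=\lceil(1+\rho)K\rceil$ and $s=\lceil k/\tau\rceil$. By Theorem 4.1 with $\eta=1$, for large $d$,

$$\Pr[\|\Delta\|\ge\tau]\le d\,(O(1)/B)^k\le\delta/2 .$$

Taking $\tau=\epsilon$ handles the unit-norm case.

In the general case, define $\tau$ by $1+\tau=(1-\rho)(1+\epsilon)/(1-\epsilon)$. By the last display and Lemma 4.4, the spectrum of $(\Pi U)^T(\Pi U)$ lies in $[1-\rho,1+\tau]$ with probability at least $1-\delta$. Therefore $\sqrt{(1-\epsilon)/(1-\rho)}\;\Pi$ is a $(d,\epsilon,\delta)$-OSE. In both cases the result follows because $\rho$ can be arbitrarily small. □

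## A Auxiliary inequalities

We first record three inequalities for adding and deleting nonzeros. The third is the shared-factor inequality of [Hei26], for which we include a proof.

**Lemma A.1.** *Let $Z$ be a set of positions. If $\phi$ and the $\phi_x$ involve only patterns with at most $N$ nonzeros in $Z$, then*

$$\sum_{x\in Z}\|a_x\phi\|^2\le N\|\phi\|^2,\tag{7}$$

$$\Big\|\sum_{x\in Z}a_x^*\phi_x\Big\|^2\le(N+1)\sum_{x\in Z}\|\phi_x\|^2 .\tag{8}$$

*These hold in both $\mathcal L$ and $\mathcal L\otimes\mathbb R^d$. If $\phi_1,\dots,\phi_m\in\mathcal L$ have size at most $N$, then*

$$\Big\|\sum_{r,i}a_{ri}^*\phi_r\otimes u_i\Big\|^2\le(d+N)\sum_r\|\phi_r\|^2 .\tag{9}$$

*Proof.* Inequality (7) holds because $a_x^*a_x\preceq z_x^2$.

The vector $\psi=\sum_xa_x^*\phi_x$ involves only patterns with at most $N+1$ nonzeros in $Z$, and $\|\psi\|^2=\sum_x\langle a_x\psi,\phi_x\rangle$. So (8) follows from Cauchy–Schwarz and (7).

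For (9), expand the square. The terms with equal positions contribute at most $d\sum_r\|\phi_r\|^2$. For $(r,i)\ne(r',j)$ the operators commute, so the corresponding term is

$$\langle u_i,u_j\rangle\,\langle a_{r'j}\phi_r,\ a_{ri}\phi_{r'}\rangle .$$

This expression is nonnegative when $(r,i)=(r',j)$, so for an upper bound we may sum it over all pairs. With $w_{r'r}=\sum_ja_{r'j}\phi_r\otimes u_j$, that sum is

$$\sum_{r,r'}\langle w_{r'r},w_{rr'}\rangle\le\sum_{r,r'}\|w_{r'r}\|^2\le\sum_{r,r',j}\|a_{r'j}\phi_r\|^2\le N\sum_r\|\phi_r\|^2 .\qquad\square$$

*Proof of Lemma 4.2.* Let $\psi\in\mathcal L\otimes\mathbb R^d$ be a unit vector of size at most $N$. Write $\psi_j=u_j^T\psi\in\mathcal L$, so that $\sum_j\|\psi_j\|^2=1$. Put $d'=d+N+1$. In $P$ and $G$ we may include the terms with $i=j$, since they vanish.

We have $P\psi=\sum_{r,i}a_{ri}^*\phi_r\otimes u_i$, where $\phi_r=\sum_ja_{rj}^*\psi_j$ has size at most $N+1$. Decompose $\psi$ according to the value of $n_r$. The components give orthogonal contributions to $\phi_r$. By (8) with $Z$ equal to row $r$, the squared norm of each contribution is at most $n_r+1$ times that of the component.

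For $P_0$ we keep only the component with $n_r=0$, and get $\sum_r\|\phi_r\|^2\le m$. For $P_1$ we keep the others, use $n_r+1\le2n_r$, and get $\sum_r\|\phi_r\|^2\le2N$. So (9) gives

$$\|P_0\psi\|\le\sqrt{md'},\qquad\|P_1\psi\|\le\sqrt{2Nd'}.\tag{10}$$

For $G$, let $y_r=\sum_jz_{rj}u_j$. On a pattern $\omega$ this is the vector $\sum_j\omega_{rj}u_j$, whose squared norm is at most $n_r$. We have

$$G\psi=\sum_{r,i}a_{ri}^*(y_r^T\psi)\otimes u_i+\sum_{r,i}a_{ri}^*(y_r\psi_i).$$

Both $\sum_r\|y_r^T\psi\|^2$ and $\sum_{r,i}\|y_r\psi_i\|^2$ are at most $N$. Applying (9) to the first sum and (8) to the second gives $\|G\psi\|\le2\sqrt{Nd'}$.

The operator $T$ is self-adjoint and preserves size, and

$$\langle\psi,T\psi\rangle=\sum_r\Big\|\sum_ia_{ri}\psi_i\Big\|^2-\sum_{r,i}\|a_{ri}\psi_i\|^2+\sum_r\sum_{i\ne j}\langle a_{ri}\psi_j,a_{rj}\psi_i\rangle .$$

The first term is at most $d+N$, by the adjoint form of (9). The other two together have absolute value at most $\sum_{r,i,j}\|a_{ri}\psi_j\|^2\le N$. Thus $\|T\|\le2d'$ on vectors of size at most $N$.

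The adjoints $G^*$ and $P^*$ map the vectors of size at most $N$ into themselves, so they obey the same bounds there as $G$ and $P$. Finally, $\beta^2=\sigma pd'$, $N\le\sigma$ and $\beta\le\sigma$. Therefore

$$\sqrt p\,\|G\|\le2\beta,\qquad p\|P_0\|\le\beta,\qquad p\|P_1\|\le\sqrt2\,\beta^2/\sigma\le\sqrt2\,\beta,\qquad p\|T\|\le2\beta .$$

Adding the contributions gives $\|V-pP_1\|\le(8+\sqrt2)\beta$. □

It remains to control the smallest eigenvalue. We repeat the argument of Lemma 4.3 with a second index.

*Proof of Lemma 4.4.* Fix an integer $H\ge2$ with $2(H-1)/3\ge b+2$. Let $k=\lceil H\log_Bd\rceil$, $N=2k$ and $\sigma=\max\{8s,N\}$. Then $s\to\infty$, $s=O(\log d)$, and $N,\sigma=O(s)$. For large $d$, Lemmas 4.1 and 4.2 apply, with $\beta=O(s/\sqrt B)$.

The *overlap* of a pattern is the largest number of rows in which two distinct columns are both nonzero. For $0\le j\le k$ and $1\le h\le H$, let $Q_{j,h}$ project onto the patterns of size at most $2j$ and overlap at most $h$.

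*The blocks of $D$.* Let $\omega$ have size at most $N$ and overlap at most $H$. At most $N^{2/3}$ rows have $n_r>N^{1/3}$, and each contributes a matrix $\succeq-I$ to $A(\omega)$. The other rows together contribute a matrix whose entries have absolute value at most $H$. These absolute values sum to at most $N^{4/3}$, so its Frobenius norm is at most $\sqrt H\,N^{2/3}$. Together with (1), this gives

$$-\ell I\preceq X(\omega)\preceq NI,\qquad\ell=(1+\sqrt H)N^{2/3}=o(s).\tag{11}$$

*Raising the overlap.* Each term of $V$ changes a single row, so it raises the overlap by at most one. Let $\chi_i$ project onto the patterns whose $i$th column is nonzero. Obtain $G'$ and $T'$ from $G$ and $T$ by multiplying the $(r,i,j)$ term on the right by $\chi_i$. Obtain $P_0'$ from $P_0$ in the same way, using $\chi_i\chi_j$. Set

$$V'=\sqrt{p(1-p)}\,G'+p\,(P_0'+P_1+T').$$

Whenever a term of $V-V'$ makes two columns share a new row, one of the two was previously zero. So for $h\ge1$, the operator $V-V'$ does not raise the overlap from at most $h$ to above $h$.

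For a unit vector $\psi$ of size at most $N$, we have $\sum_i\|\chi_i\psi\|^2\le N$. We bound the parts of $V'\psi$ using (8).

- In $G'\psi$, the coefficient of $a_{ri}^*$ is $(u_iy_r^T+y_ru_i^T)\chi_i\psi$. Hence $\|G'\psi\|^2\le4(N+1)N^2$.
- In $T'\psi$, the coefficient of $a_{ri}^*$ has squared norm at most $4d\sum_j\|a_{rj}\chi_i\psi\|^2$, by Cauchy–Schwarz. With (7), this gives $\|T'\psi\|^2\le4d(N+1)N^2$.
- Two applications of (8) give $\|P_0'\psi\|^2\le(N+2)(N+1)\,mN^2$.

Combining these with (10) and $d\le m$, we get $\|V'\psi\|\le\gamma$ for some $\gamma=O(s^3/\sqrt m)$.

*The recursion.* Let $t=\rho s/4$, so that $t\ge2\ell$ for large $d$. Let $\Gamma$ be the spectral projection of $M$ for eigenvalues at most $-t$, and let $\alpha_{j,h}=\|\Gamma Q_{j,h}\|$. Then

$$\|\Gamma(M-NI)Q_{j,h}\|\ge(N+t)\,\alpha_{j,h}.$$

On the other hand, $D$ commutes with $Q_{j,h}$, so (11) gives

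$$\|\Gamma((1-p)D-NI)Q_{j,h}\|\le(N+\ell)\,\alpha_{j,h}.$$

For $j<k$ and $h<H$, split $VQ_{j,h}$ into its components in the ranges of $Q_{j+1,h}$ and $Q_{j+1,h+1}-Q_{j+1,h}$. Only $V'$ contributes to the second. Hence

$$(t-\ell)\,\alpha_{j,h}\le\|\Gamma VQ_{j,h}\|\le12\beta\,\alpha_{j+1,h}+\gamma\,\alpha_{j+1,h+1}\le(t-\ell)\,\frac{x\,\alpha_{j+1,h}+y\,\alpha_{j+1,h+1}}2,$$

where $x=B^{-1/3}$ and $y=d^{-1/3}$. The last inequality holds for large $d$, as does $y\le x\le1$.

We claim that $\alpha_{j,h}\le x^{k-j}+y^{H-h}$. This is trivial if $j=k$ or $h=H$. Otherwise it follows by downward induction on $j$, since

$$\frac{x\,(x^{k-j-1}+y^{H-h})+y\,(x^{k-j-1}+y^{H-h-1})}2\le x^{k-j}+y^{H-h}.$$

The projection $Q_{0,1}$ is the projection $Q_0$ onto constant vectors, and $DQ_0=0$. The same computation at $(j,h)=(0,1)$ therefore gives

$$\|\Gamma MQ_0\|\le t\,(x^k+y^{H-1})\le2t\,d^{-(H-1)/3}.$$

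As in (3), we conclude that

$$\mathrm E\big(-\lambda_{\min}(X(\xi))-t\big)_+^2\le4t^2d^{-b-1}.$$

The function inside the expectation is convex in $X(\xi)$, so Lemma 4.1 gives the same bound for $\kappa^2X(\zeta)$. Since $\kappa^2\ge1/2$, the event $\lambda_{\min}(\Delta)\le-\rho$ implies $-\lambda_{\min}(\kappa^2X(\zeta))-t\ge t$. By Markov's inequality, its probability is at most $4d^{-b-1}\le d^{-b}$. □
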